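# The Price of Attention Dropout for Exact Routing in the Path-Star Task

Claude

*Autonomous unpublished manuscript*

## Abstract

Frydenlund (2024) had to switch off attention dropout to train transformers on the path-star task, and attributed this to the task's need for exact routing. We ask how many layers exact routing costs when dropout stays on. We study expressivity, with arbitrary position-wise maps and a fixed dropout rate.

Under standard dropout, applied after the softmax, no extra layers are needed. Any softmax transformer can be rewritten, at the same depth, to reproduce its dropout-free computation to a given tolerance with high probability. The new model communicates only through softmax denominators. It uses logarithmically many sink tokens and $d+2$ heads per head of dimension $d$. Logarithmic precision suffices when the original values, denominators and tolerance lie in a polynomial range.

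We then determine the depth of simultaneous lookups on $n$ tokens, over $O(n)$ keys, for encoders with $O(1)$ heads and $O(\log n)$ bits per token. With dropout after the softmax, it is $1$ for softmax heads and $\Theta(\log n)$ for hard heads. With dropout before the softmax, it is $2$ and $\Theta(\log^* n)$. All lower bounds are unconditional.

## 1 Introduction

Proofs that a transformer can solve a task usually describe a noiseless network. Training often optimizes a noisy one, in which attention links are deleted at random. For tasks that move symbols around, the difference looks serious, since one deleted link can lose a symbol. We describe such a task in Sec. 1.1 and the noisy model in Sec. 1.2, and we work out the cost of the noise in Sec. 2.

### 1.1 The path-star task and lookups

A path-star graph $G$ consists of $D$ arms of $M$ nodes that share only their start node $s$ (Bachmann and Nagarajan, 2024). Nodes carry distinct random labels from a vocabulary $V$. Each edge is written `u v |`, with $u$ nearer to $s$. A query $Q$ names $s$ and a leaf $t$, and the answer is the arm $R_t$ from $s$ to $t$. The neighbours of $s$ are the *leading* nodes, and $l_t$ is the one on $R_t$. *Edge-wise* permutation shuffles all edges. *Arm-wise* permutation shuffles the arms but keeps each one contiguous and in order.

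Frydenlund (2024) gave solutions in the RASP language (Weiss et al., 2021). They use $O(1)$ layers in the arm-wise case, $O(\log M)$ in the edge-wise case, and $O(M)$ with a causal mask. Their main operation is the following.

A **lookup** on $n$ positions has a *table* of at most $n/2$ positions and a set of *readers*. Both sets are fixed in advance and may overlap. Each table position holds a key and a value in $[U]=\{1,\dots,U\}$, where $U=O(n)$, and the keys are distinct. Each reader holds a key that occurs in the table. The lookup succeeds if **every** reader obtains the value of its key. Without dropout, one head does this.

Our lower bounds for lookups use the **paired instance**. Here $n=2m$, position $2a-1$ holds the key $a$ and a value $x_a$, position $2a$ reads key $a$, and $x$ is uniform on $[m]^m$. This is an abstraction of the step in which each `v` reads its `u`.

Two of the bounds hold more generally, for any **copy problem**. Here $x$ is uniform either on $[m]^m$ or on the permutations of $[m]$, and reader $a\in[m]$ must output $x_a$. The readers' initial states are fixed. All other initial states may be arbitrary functions of $x$.

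### 1.2 Transformers with attention dropout

A model has $L$ layers of $H$ heads. Each position holds a state of $B$ bits, initially determined by its token. As in Sanford et al. (2024), position-wise maps are arbitrary. Ours may also depend on the position and on $n$.

A head maps states to vectors $\mathbf q_i,\mathbf k_j,\mathbf v_j$ and forms the scores $\sigma_{ij}=\langle \mathbf q_i,\mathbf k_j\rangle$. Sums over $j$ range over a fixed set of positions visible to $i$. An *encoder* sees all positions, and a *decoder* sees $j\le i$. The next state of $i$ is a function of its current state and its $H$ head outputs.

Let $p$ be the dropout rate and $\bar p=1-p$. Unless stated otherwise, $p\in(0,1)$ is fixed and constants may depend on it. For each layer, head and pair $(i,j)$, an independent bit $\xi_{ij}$ equals $1$ with probability $\bar p$. In that case we say the link *survives*. The two forms of attention dropout are

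$$
\mathbf y_i^{\rm post}=\frac{\sum_j \xi_{ij}e^{\sigma_{ij}}\mathbf v_j}{\bar p\sum_j e^{\sigma_{ij}}},
\qquad
\mathbf y_i^{\rm pre}=\frac{\sum_j \xi_{ij}e^{\sigma_{ij}}\mathbf v_j}{\sum_j \xi_{ij}e^{\sigma_{ij}}}, \tag{1}
$$

with $0/0=0$. *Post-softmax* dropout is ordinary dropout (Srivastava et al., 2014) on the attention weights. *Pre-softmax* dropout is the renormalized version (Zehui et al., 2019; Li et al., 2022).

A *top-$k$* head restricts the softmax to the $k$ highest scores, breaking ties by position. Post-softmax dropout acts after this selection, and pre-softmax dropout acts before it. A head is *hard* if $k=1$. A model is *$k$-sparse* if each head is top-$k'$ for some fixed $k'\le k$.

We account for precision with a *tolerance* $\eta$. A *run* is an execution in which each coordinate of each head output is altered by at most $\eta$. Our constructions are correct in all runs, except on an unlikely set of dropout bits. Our lower bounds hold even for $\eta=0$.

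A model is **small** if $H=O(1)$, if $B$ and the head dimensions are $O(\log n)$, and if all vector entries and $1/\eta$ are at most $\mathrm{poly}(n)$ in magnitude. We write $\log$ for $\log_2$, and $\log^* n$ for the number of logarithms needed to bring $n$ to at most $1$.

### 1.3 Failure under dropout: the exact-routing hypothesis

Frydenlund (2024) mentions the need to disable attention dropout while describing his experimental setup, and does not pursue it. Read as a statement about expressivity, his explanation says that dropout obstructs exact routing. We call this the *exact-routing hypothesis*.

The classical remedy for unreliable components is repetition, which costs a logarithmic factor (von Neumann, 1956). Distributed algorithms can do better. Lenzen and Wattenhofer (2011) deliver messages over failing links in $O(\log^* n)$ rounds by making ever more copies of the undelivered ones. They also prove a $\log^* n$ lower bound for a different problem, symmetric load balancing. Grossman et al. (2018) solve all-to-all broadcast with erasures in $O(\log^* n)$ rounds, or $O(1)$ rounds for large alphabets, using helper processors and codes spread over groups of size $\log n$. We borrow these ideas in Sec. 2.3. Their algorithms do not transfer directly, because a processor there receives up to $n$ separate messages per round, while a head receives one average.

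For transformers, Li et al. (2022) analyze how pre-softmax dropout smooths attention. Chen (2026) gives a margin condition under which a prediction survives dropout of embedding coordinates. McCourt et al. (2026) study scaling laws for models hardened against faults. We know of no earlier depth bounds under attention dropout.

## 2 Methods and Results

We test the hypothesis by changing first the heads and then the placement of dropout. Table 1 gives the outcome. We explain each argument here and give full proofs in the appendices.

| Heads | No dropout | Post-softmax | Pre-softmax |
|---|---|---|---|
| $k$-sparse, $k=O(1)$ | $1$ | $\Theta(\log n)$ | $\Theta(\log^* n)$ |
| Softmax | $1$ | $1$ | $2$ |

*Table 1: The least depth at which small encoders can perform every lookup on $n$ positions with probability at least $1/2$, for large $n$.*

### 2.1 Where the hypothesis holds: sparse heads

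If a reader loses the few links it selected, it learns nothing in that layer. Among many readers, one of them will be this unlucky for a long time.

**Proposition 1.** *Under post-softmax dropout, a $k$-sparse model that solves a copy problem with $m\ge4$ readers with probability at least $1/2$ satisfies*
$$kHL\ \ge\ \frac{\log(m/2)}{\log(1/p)},$$
*whatever its state size. Conversely, under either form of dropout, a small encoder with one hard head and $L$ layers performs any lookup with failure probability at most $np^L$.*

So repetition is optimal for hard heads under standard dropout (Appx. A). The bound leaves open whether a head can do better by spreading its attention.

### 2.2 Alternative route: the softmax denominator

No dropout bit appears in the denominator of $\mathbf y^{\rm post}_i$. A position can therefore send a positive number without noise, by adding the logarithm of that number to its score. RASP already counts through the denominator, using one distinguished token (Weiss et al., 2021). What remains is to read the denominator when the numerator is noisy.

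We use $K$ *sinks*, that is, positions with fixed key and value vectors that every position can see (cf. Xiao et al., 2024). All other positions get the value zero. We choose the sink values so that the direction of the output reveals which sinks survived. The length of the output then reveals the denominator, up to the factor $\bar p$. Finally, each coordinate of an attention output is an affine function of a ratio of differences of such denominators, and $\bar p$ cancels from the ratio.

**Theorem 2.** *Let $T$ be a dropout-free softmax transformer on $n$ positions, with $L$ layers, $H$ heads of value dimension $d$, any fixed visibility pattern, and tolerance $0<\eta\le1$. Suppose that in all its runs, value entries lie in $[-\Lambda,\Lambda]$ and softmax denominators lie in $[1/\Lambda,\Lambda]$. For every $K\ge1$ there is a softmax transformer $T'$ with $K$ prepended sinks such that:*

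1. *$T'$ has $L$ layers, the same states as $T$, and $(d+2)H$ heads of value dimension $2$. Its query–key dimension is larger by one.*
2. *Its tolerance $\eta'$ satisfies $\log(1/\eta')=O(K+\log(\Lambda/\eta))$.*
3. *Under post-softmax dropout at any rate $p\in[0,1)$, with probability at least $1-(d+2)HLn\,p^K$, every run of $T'$ has the same states on the original positions as some run of $T$.*

*If $T$ has $K$ positions that are visible to no position, these can serve as the sinks.*

The proof is in Appx. B. The same $T'$ works at every rate, including $p=0$ at test time. **Thus standard attention dropout costs a softmax transformer no depth.** The value vectors of $T'$ do not even depend on the input.

For fixed $p$ and polynomial $d,H,L$, it suffices to take $K=O(\log n)$. The precision is then logarithmic whenever $\Lambda$ and $1/\eta$ are polynomial. In particular, a small encoder with one layer and three heads performs any lookup with failure probability at most $n^{-c}$, for any fixed $c$ and large $n$. It needs no added tokens, since positions outside the table can act as sinks. In the path-star task, the edge markers can play this role.

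### 2.3 Closing that route: dropout before the softmax

Pre-softmax dropout deletes a link from the denominator as well. We might therefore expect the logarithmic cost to return. It does for decoders, but not for encoders.

#### 2.3.1 Softmax heads

**Theorem 3.** *Consider pre-softmax dropout.*

*(a) For fixed $c$ and large $n$, a small softmax encoder with two layers and one head performs any lookup with failure probability at most $n^{-c}$.*

*(b) Suppose a one-layer model, or a decoder of any depth, solves the paired instance with $m\ge4$ with probability at least $1/2$. Then $HL\ge\log(m/2)/\log(1/p)$. This holds for any state size and with any fixed tokens prepended.*

For (a), each table entry encodes its value as a word of length $O(\log n)$ and distributes the bits over a group of positions. Each member of the group collects one bit from each of $O(\log n)$ entries in a single average. A reader then gathers its own bits, and the code corrects the losses (Appx. C).

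Part (b) shows that Theorem 2 has no analogue for decoders under pre-softmax dropout, even if we allow a constant factor in depth.

#### 2.3.2 Sparse heads

A sparse head cannot gather many bits from different positions. However, it now always receives its best *surviving* candidates. If $r$ positions hold the answer it wants, it fails with probability only $p^r$. There is no room to replicate all the answers, but there is room to replicate those that have not yet arrived. This gives $O(\log^* n)$ layers. We show that no other use of the states, including coding, improves on that order.

**Theorem 4.** *Consider pre-softmax dropout.*

*(a) Suppose a $k$-sparse model on $n$ positions solves a copy problem with $m\ge2$ readers with probability at least $1/2$. Let $A=\max\{1,\,nB/(m\log m)\}$. Then*
$$L\ \ge\ \log^* m-\log^*(kHA)-C_p,$$
*where $C_p$ depends only on $p$.*

*(b) A small encoder with $16$ hard heads of constant dimension and $3\log^* n+O(1)$ layers performs any lookup with failure probability at most $2^{-n^{1/6}}$.*

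The difficulty in (a) is that readers are not cut off, and the other positions can see who is still waiting and respond. In each layer we draw a sparse sample of positions. We couple the dropout bits to it so that a random subset of the readers hears only the sample. The sample is too small to tell the remaining readers much. Its contents are also fixed before the next subset is drawn, so they cannot be aimed at that subset. Each layer exponentiates the inverse density of these readers, and some of them remain for about $\log^* m$ layers (Appx. D).

The sampling is in the spirit of cell sampling for data structures (Panigrahy et al., 2010; Larsen, 2012). The coupling uses the splitting device of Nummelin (1978), and the entropy step is a form of Shearer's inequality (Chung et al., 1986).

### 2.4 RASP and the path-star task

We now return to the programs that prompted the question.

**Corollary 5.** *Take a RASP program, causal or not, with polynomially many operations, equality selectors only, and integers of magnitude $\mathrm{poly}(n)$. Under post-softmax dropout, a softmax transformer of logarithmic precision executes it exactly with probability at least $1-n^{-c}$, for any fixed $c$. It uses $O(\log n)$ prepended tokens, three heads per attention operation, and no additional layers.*

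This covers the attention operations in all the listings of Frydenlund (2024), including the causal one.

For the task itself we use non-autoregressive generation. The encoder receives $G$, $Q$ and $M$ masked slots, and must fill all slots with $R_t$ in one pass.

**Corollary 6.** *Fix $D$ and $k$, and let $|V|=O(M)$. For large $M$, the least depth at which a small encoder generates $R_t$ with probability at least $1/2$ obeys Table 2. The upper bounds hold for every input, and the lower bounds hold on average over the task distribution.*

| Heads | Dropout | Arm-wise | Edge-wise |
|---|---|---|---|
| $k$-sparse | Post | $\Theta(\log M)$ | $\Theta(\log M)$ |
| $k$-sparse | Pre | $\Theta(\log^* M)$ | $O(\log M)$ |
| Softmax | Post | $\le3$ | $\le\lceil\log M\rceil+5$ |
| Softmax | Pre | $\le6$ | $\le2\lceil\log M\rceil+10$ |

*Table 2: Depth for generating the whole arm under attention dropout.*

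Both corollaries are proved in Appx. E. **With sparse heads and standard dropout, the arm-wise task needs the same order of depth as the edge-wise task.** Pointer doubling tolerates lost links well, because a failed step only delays progress. The constant-depth arm-wise program has no spare layers in which to recover.

## 3 Conclusion

Whether attention dropout obstructs exact routing depends on the heads and on where the dropout is placed. Sparse heads pay a logarithmic number of layers under standard dropout, and in encoders they pay an iterated logarithm under renormalized dropout. Softmax heads can avoid standard dropout by using the denominator. Under renormalized dropout, softmax encoders pay one extra layer per lookup, while decoders with $O(1)$ heads pay at least logarithmically many.

Several questions remain. One is whether gradient descent ever finds the denominator route. A sign of it would be heads that put substantial weight on several content-free tokens and that break when dropout is moved before the softmax. Another is whether every softmax encoder can be protected from pre-softmax dropout at constant overhead, since Theorem 3(a) covers only lookups. A third is the leading constant in Theorem 4, which we place between $1$ and $3$.

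## 4 Limitations

Our results concern what a model can compute while dropout is active. We ran no experiments, and we do not explain the training failure that Frydenlund (2024) observed. A model that errs under dropout may still be correct once dropout is turned off.

We allow arbitrary position-wise maps. This strengthens the lower bounds, but it means that we do not bound the size of the feed-forward networks in our constructions. The precision in Theorem 2 is not tuned for 16-bit arithmetic. We also model only independent dropout of attention links, and not dropout on embeddings or residual connections.

The lower bounds require all outputs to be correct at once, so they do not apply to predicting $l_t$ alone. Finally, $\log^* n\le5$ at every practical length. Theorem 4 rules out constant depth asymptotically, but it does not predict a measurable gap.

## References

Gregor Bachmann and Vaishnavh Nagarajan. 2024. The pitfalls of next-token prediction. In *ICML*.

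Xuanzhou Chen. 2026. Understanding transformer encoder-decoder representations through Bernoulli dropout. arXiv:2601.17602.

Fan Chung, Ronald Graham, Peter Frankl, and James Shearer. 1986. Some intersection theorems for ordered sets and graphs. *Journal of Combinatorial Theory, Series A*, 43.

Richard Cole and Ofer Zajicek. 1990. The expected advantage of asynchrony. In *SPAA*.

György Elekes. 2002. Sums versus products in number theory, algebra and Erdős geometry. In *Paul Erdős and His Mathematics II*.

Arvid Frydenlund. 2024. The mystery of the pathological path-star task for language models. In *EMNLP*. arXiv:2410.13779.

Ofer Grossman, Bernhard Haeupler, and Sidhanth Mohanty. 2018. Algorithms for noisy broadcast under erasures. arXiv:1808.00838.

Kasper Green Larsen. 2012. Higher cell probe lower bounds for evaluating polynomials. In *FOCS*.

Christoph Lenzen and Roger Wattenhofer. 2011. Tight bounds for parallel randomized load balancing. arXiv:1102.5425.

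Bonan Li, Yinhan Hu, Xuecheng Nie, Congying Han, Xiangjian Jiang, Tiande Guo, and Luoqi Liu. 2022. DropKey. arXiv:2208.02646.

Trevor McCourt, Ila Fiete, and Isaac Chuang. 2026. Fault-tolerant foundation models. arXiv:2610.10311.

Esa Nummelin. 1978. A splitting technique for Harris recurrent Markov chains. *Zeitschrift für Wahrscheinlichkeitstheorie und verwandte Gebiete*, 43.

Rina Panigrahy, Kunal Talwar, and Udi Wieder. 2010. Lower bounds on near neighbor search via metric expansion. In *FOCS*.

Clayton Sanford, Daniel Hsu, and Matus Telgarsky. 2024. Transformers, parallel computation, and logarithmic depth. In *ICML*.

Nitish Srivastava, Geoffrey Hinton, Alex Krizhevsky, Ilya Sutskever, and Ruslan Salakhutdinov. 2014. Dropout: A simple way to prevent neural networks from overfitting. *JMLR*, 15.

John von Neumann. 1956. Probabilistic logics and the synthesis of reliable organisms from unreliable components. In *Automata Studies*.

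Gail Weiss, Yoav Goldberg, and Eran Yahav. 2021. Thinking like transformers. In *ICML*.

Guangxuan Xiao, Yuandong Tian, Beidi Chen, Song Han, and Mike Lewis. 2024. Efficient streaming language models with attention sinks. In *ICLR*.

Lin Zehui, Pengfei Liu, Luyao Huang, Junkun Chen, Xipeng Qiu, and Xuanjing Huang. 2019. DropAttention: A regularization method for fully-connected self-attention networks. arXiv:1907.11065.

## A Sparse Heads under Post-Softmax Dropout

**Proof of Proposition 1, lower bound.** Call a reader *silent* in a layer if all links selected by its heads are dropped. Given $x$ and the earlier dropout bits, these links are determined. Their number is fixed and at most $kH$, and different readers use different bits. Hence the silence events, over all readers and layers, are mutually independent and independent of $x$. Each has probability at least $p^{kH}$.

A reader that is silent in all layers receives only zeros, so its output is a constant. Since $x_a$ is uniform on $[m]$, the first such reader is correct with probability at most $1/m$. With $\pi=p^{kHL}$, this gives

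$$\Pr[\text{success}]\le(1-\pi)^m+1/m. \tag{2}$$

If the left side is at least $1/2$ and $m\ge4$, then $e^{-\pi m}\ge1/4$. Thus $\pi\le2/m$, which is the claim.

**Fetching.** For the upper bounds with hard heads, states consist of $O(1)$ integer fields of magnitude $\mathrm{poly}(n)$. Suppose position $i$ specifies a *class* of positions $j$ by $O(1)$ equations $f=0$. Each $f$ is an integer polynomial of bounded degree in the fields of $i$ and $j$. The score $-\sum f^2$ is a dot product in constant dimension, and it ranks the class first.

Let the value vector be $1$ followed by all fields of the sender. From a nonzero output, the receiver recovers these fields by dividing by the first coordinate and rounding. An inverse-polynomial tolerance suffices for this. It discards anything that did not come from the class. We call this a *fetch*.

If the class has one member, a fetch succeeds exactly when that link survives, under either form of dropout. Under pre-softmax dropout, it succeeds whenever any link to the class survives.

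**Proof of Proposition 1, upper bound.** In each layer, each reader fetches from the table position with its key, and it keeps any answer it obtains. It fails in all $L$ layers with probability $p^L$. A union bound finishes the proof. ∎

## B Routing through the Denominator

**Lemma B.1.** *There are $\rho_1,\dots,\rho_K\in(0,1]$ whose means $\mu_S=|S|^{-1}\sum_{j\in S}\rho_j$, over nonempty $S\subseteq[K]$, are pairwise at least $\gamma=K^{-2}4^{-K}$ apart.*

*Proof.* Draw $r_1,\dots,r_K$ independently and uniformly from $[4^K]$. For nonempty $S\ne S'$, take $j$ in exactly one of them. Given the other numbers, at most one value of $r_j$ makes the two means equal. There are fewer than $4^K$ pairs, so some choice makes all means distinct. Distinct fractions with denominators at most $K$ differ by at least $K^{-2}$. Set $\rho_j=r_j/4^K$. ∎

**Lemma B.2.** *Consider a head in which sink $j$ has score $0$ and value $(1,\rho_j)$, and all other positions have value $(0,0)$. Suppose its softmax denominator $W$ is at most $\Gamma$. Let $0<\epsilon\le1$ and $\eta'=\epsilon\gamma/(10\Gamma^2)$. There is a function of the head output, not depending on $p$, with the following property. Under post-softmax dropout with tolerance $\eta'$, if some sink survives, it returns $\bar p\,\widehat W$ for some $\widehat W$ with $|\widehat W-W|\le\epsilon$.*

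*Proof.* Let $S\ne\emptyset$ be the set of surviving sinks. The exact output is
$$y_1=\frac{|S|}{\bar pW}\ge\frac1\Gamma,\qquad y_2=\mu_Sy_1 .$$
As $\Gamma\ge W\ge1$, the perturbed output satisfies $\hat y_1\ge1/(2\Gamma)$. Therefore
$$\left|\frac{\hat y_2}{\hat y_1}-\mu_S\right|=\frac{|\hat y_2-\mu_S\hat y_1|}{\hat y_1}\le4\eta'\Gamma<\frac\gamma2 .$$
By Lemma B.1, the nearest subset mean identifies $S$. Return $|S|/\hat y_1$. This equals $\bar p\,\widehat W$ with $\widehat W=Wy_1/\hat y_1$, and $|\widehat W-W|\le2\eta'\Gamma^2\le\epsilon$. ∎

**Proof of Theorem 2.** Replace each head of $T$ by heads $c=0,\dots,d+1$. For an original position $j$, define the weights
$$w_{j,0}=1,\qquad w_{j,c}=2+\mathbf v_{j,c}/\Lambda\quad(1\le c\le d),\qquad w_{j,d+1}=3 .$$
These lie in $[1,3]$ in every run of $T$. On other states, clip them to this interval.

Head $c$ has queries $(\mathbf q_i,1)$. An original position has key $(\mathbf k_j,\ln w_{j,c})$ and value $(0,0)$. Sink $j$ has key $\mathbf 0$ and value $(1,\rho_j)$.

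Fix a position $i$. Let $Z=\sum_je^{\sigma_{ij}}$, and let $\mathbf y$ be the exact output of the original head. The new denominators are
$$W_c=K+\sum_je^{\sigma_{ij}}w_{j,c}\ \le\ \Gamma:=K+3\Lambda .$$
For $1\le c\le d$,
$$
\frac{W_c-W_0}{W_{d+1}-W_0}=\frac{Z(1+\mathbf y_c/\Lambda)}{2Z}=\frac{1+\mathbf y_c/\Lambda}{2}\in[0,1]. \tag{3}
$$

Apply Lemma B.2 with $\epsilon=\eta/(8\Lambda^2)$, and substitute the returned numbers into the left side of (3). The factor $\bar p$ cancels. After this cancellation, the numerator and denominator each have error at most $2\epsilon$, and the estimated denominator is at least $2/\Lambda-2\epsilon\ge1/\Lambda$. The ratio therefore has error at most $4\epsilon\Lambda$. This gives $\mathbf y_c$ with error at most $8\epsilon\Lambda^2=\eta$.

The position-wise map of $T'$ computes these estimates and then applies the map of $T$. Suppose some sink survives for every layer, head and original position. By induction on the layer, the states are then those of a run of $T$. By a union bound, this event fails with probability at most $(d+2)HLn\,p^K$. The tolerance is
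$$\eta'=\frac{\eta}{80\,\Lambda^2(K+3\Lambda)^2K^24^K},$$
which gives item 2.

Only the key and value vectors of the sinks were prescribed. Positions that nobody sees in $T$ can therefore be made visible and used as sinks, while keeping their own queries and states. ∎

**The one-layer lookup.** Choose $K$ positions outside the table and hide them in $T$. For a reader with key $\kappa$, give a table entry $(\kappa',x)$ the score $-\beta(\kappa-\kappa')^2$ and the value $x$. Give other visible positions the score $-\beta$ and the value $0$. Non-readers use the zero query.

With $e^\beta=8nU$, each reader's output is within $1/8$ of the correct value. So rounding succeeds with $\eta=1/8$, and we may take $\Lambda=n+U$. Theorem 2 with $d=1$ and $K=O(\log n)$ gives a small three-head encoder with failure probability at most $3np^K\le n^{-c}$.

## C Softmax Heads under Pre-Softmax Dropout

**Lemma C.1.** *Suppose at most $n/2$ positions are* candidates*, each with a tag in $[R]$, and the rest are* fillers*. Position $i$ selects a set of candidates with distinct tags. Let $e^\beta=8nR$. Give selected candidates the score $0$, other candidates a score at most $-2\beta$, and fillers the score $-\beta$. A candidate's value is the unit vector of its tag, and a filler's value is $\mathbf 0$. If some filler survives, then with tolerance $1/(8R)$ position $i$ learns exactly the tags of the surviving selected candidates.*

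*Proof.* The denominator of $\mathbf y_i^{\rm pre}$ lies between $e^{-\beta}$ and $R+ne^{-\beta}\le2R$. If a selected candidate with a given tag survives, that coordinate is at least $1/(2R)$. Otherwise it is at most $ne^{-2\beta}/e^{-\beta}=1/(8R)$. The threshold $5/(16R)$ separates the two cases after perturbation. ∎

**Proof of Theorem 3(a).** Let $K=\lceil C\log n\rceil$ for a large constant $C$. Choose codewords $E(x)\subseteq[K]$, for $x\in[U]$, such that
$$|E(x)\setminus E(x')|\ge K/8\quad\text{whenever }x\ne x'.$$
For uniformly random sets, Hoeffding's inequality shows that a given pair fails with probability at most $e^{-K/32}$. Such codewords therefore exist once $U^2e^{-K/32}<1$.

Take $\lfloor n/(2K)\rfloor$ disjoint groups of $K$ positions. Call member $r$ of group $g$ the *holder* $(g,r)$. Assign each key $\kappa\in[U]$ a distinct pair $(g(\kappa),\tau(\kappa))$, consisting of a group and a tag. Since $U=O(n)$, we need only $O(\log n)$ tags. Both layers use Lemma C.1.

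1. In the first layer, the candidates are the table entries $(\kappa,x)$, tagged by $\tau(\kappa)$. Holder $(g,r)$ selects those with $g(\kappa)=g$ and $r\in E(x)$. It stores the set $\Sigma_{g,r}$ of tags it receives, which takes $O(\log n)$ bits.
2. In the second layer, the candidates are the holders $(g,r)$, tagged by $r$. A reader with key $\kappa$ selects those with $g=g(\kappa)$ and $\tau(\kappa)\in\Sigma_{g,r}$.

The candidates' scores in the two layers are
$$-2\beta\big[(g-g(\kappa))^2+\mathbf 1\{r\notin E(x)\}\big],\qquad -2\beta\big[(g-g(\kappa))^2+\mathbf 1\{\tau(\kappa)\notin\Sigma_{g,r}\}\big].$$
Each indicator is the dot product of a unit vector held by the querying position and a 0/1 vector held by the candidate. One constant query coordinate supplies the fillers' score. Thus the dimension is $O(\log n)$.

Except with probability $2np^{n/2}$, a filler survives for every position in both layers. In that case, a reader whose correct value is $x$ receives exactly those $r\in E(x)$ for which both links through holder $(g(\kappa),r)$ survive. These link events are independent across $r$, and each has probability $\bar p^2$.

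The reader outputs a value whose codeword contains the received set. It can output $x'\ne x$ only if all of $E(x)\setminus E(x')$ was lost. The total failure probability is at most
$$2np^{n/2}+nU(1-\bar p^2)^{K/8}\le n^{-c}$$
for large $C$ and $n$. ∎

**Proof of Theorem 3(b).** Call reader $a$ *isolated* if its link to position $2a-1$ is dropped in every head and layer. These events are independent, and each has probability $\pi=p^{HL}$.

Fix the dropout bits. In a one-layer model, only the initial state of position $2a-1$ depends on $x_a$. In a decoder, no position before $2a-1$ ever depends on $x_a$. In either case, induction on the layer shows that the state of an isolated reader $a$ does not depend on $x_a$. The first isolated reader is thus correct with probability at most $1/m$. So (2) holds, and we conclude as in Appx. A. ∎

## D Sparse Heads under Pre-Softmax Dropout

### D.1 The lower bound

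We use two properties of a $k$-sparse model. First, each head of a reader ranks all positions, and the order of two positions depends only on their indices and states and on those of the reader. Invisible positions are ranked last. Second, the reader's next state is determined by its current state and, for each head, by the indices and states of the first $k$ survivors in that ranking.

**Parameters.** Let $\mu=\min(p,\bar p)\le1/2$ and $\varepsilon_0=1$. For $\ell\ge1$, set
$$
\delta_\ell=\frac{\varepsilon_{\ell-1}}{10\cdot2^\ell A},\qquad
N_\ell=\left\lceil\frac8{\delta_\ell}\big(k+\ln(10\cdot2^\ell H)\big)\right\rceil,\qquad
\theta_\ell=\mu^{N_\ell},\qquad
\varepsilon_\ell=\theta_\ell^H\varepsilon_{\ell-1}.
$$
Write $z_\ell=1/\varepsilon_\ell$, so that $z_\ell\ge2^\ell$. Then $N_\ell\le4000AkHz_{\ell-1}^3$. Consequently
$$\log z_\ell\le c_0z_{\ell-1}^3,\qquad c_0=4001AkH^2\log(1/\mu).$$
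Put $c=6c_0$. Since $\log c\le3c_0$, we get $\log(cz_\ell^3)\le cz_{\ell-1}^3$.

Assume that
$$L\le\log^*m-\log^*c-2 .$$
Then $cz_L^3$ is at most a tower of twos of height $\log^*m-2$, which is less than $\log m$. It follows that $\varepsilon_L\ge1/\log m$, that $N_\ell\le\log z_\ell\le n$ for $\ell\le L$, and that $m\ge2^{16}$. We show that the model fails with probability greater than $1/2$. This proves Theorem 4(a), since $\log^*c\le\log^*(kHA)+O_p(1)$.

**The coupling.** For each layer $\ell$, draw a *sample* $S_\ell\subseteq[n]$ that contains each position independently with probability $\delta_\ell$. For each layer, reader and head, draw a *coin* that equals $1$ with probability $\theta_\ell$. All samples and coins are mutually independent and independent of $x$.

Generate the dropout bits layer by layer. For a reader and a head in layer $\ell$, consider the first $N_\ell$ positions of its ranking. Let $b\in\{0,1\}^{N_\ell}$ record which of them lie in $S_\ell$. The law $\nu$ of $N_\ell$ independent dropout bits gives $b$ probability at least $\theta_\ell$. We can therefore write
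$$\nu=\theta_\ell\cdot(\text{point mass at }b)+(1-\theta_\ell)\,\nu_b$$
for a probability distribution $\nu_b$. If the coin is $1$, set the dropout bits of these positions to $b$. Otherwise draw them from $\nu_b$ with fresh randomness. Draw all other dropout bits as usual.

Conditional on $x$, on the earlier layers and on $S_\ell$, the bits of layer $\ell$ are independent with the correct law. So the joint law of $x$ and the dropout bits is the true one.

Let $C_0=[m]$. Let $C_\ell$ consist of the readers in $C_{\ell-1}$ whose $H$ coins in layer $\ell$ all equal $1$. Then $|C_\ell|$ is binomial with mean $\varepsilon_\ell m$. Let $X_\ell$ list the states of the positions in $S_\ell$ just before layer $\ell$, and put
$$F_\ell=(S_1,X_1,C_1,\dots,S_\ell,X_\ell,C_\ell).$$

**Step 1: the samples say little about the answers of $C_L$.** Write $\mathrm{Ent}$ for Shannon entropy, and define
$$h_\ell=\frac{\mathrm{Ent}(x_{C_\ell}\mid F_\ell)}{\varepsilon_\ell m}.$$
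Since $m!\ge(m/e)^m$, we have $h_0\ge\log m-2$ for both distributions of $x$.

Let $F'=(F_{\ell-1},S_\ell,X_\ell)$. The sample $S_\ell$ is independent of $(x,F_{\ell-1})$, and $\mathrm{Ent}(X_\ell\mid S_\ell)\le\delta_\ell nB$. Hence
$$\mathrm{Ent}(x_{C_{\ell-1}}\mid F')\ge\mathrm{Ent}(x_{C_{\ell-1}}\mid F_{\ell-1})-\delta_\ell nB. \tag{4}$$

Fix a value $f$ of $F'$, which also fixes $C_{\ell-1}$. For each $C\subseteq C_{\ell-1}$, the chain rule and the fact that conditioning reduces entropy give
$$\mathrm{Ent}(x_C\mid f)\ge\sum_{a\in C}\mathrm{Ent}\big(x_a\mid x_{C_{\ell-1}\cap[a-1]},f\big),$$
with equality for $C=C_{\ell-1}$. The coins of layer $\ell$ are independent of $(x,F')$, and they retain each reader with probability $\theta_\ell^H$. Averaging over $C=C_\ell$ and over $f$ yields
$$\mathrm{Ent}(x_{C_\ell}\mid F_\ell)\ge\theta_\ell^H\,\mathrm{Ent}(x_{C_{\ell-1}}\mid F'). \tag{5}$$

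By (4), (5) and the choice of $\delta_\ell$,
$$h_\ell\ge h_{\ell-1}-\frac{\delta_\ell nB}{\varepsilon_{\ell-1}m}\ge h_{\ell-1}-\frac{\log m}{10\cdot2^\ell}.$$
Summing over the layers gives
$$h_L\ge0.9\log m-2. \tag{6}$$

**Step 2: most readers in $C_L$ hear only the samples.** Simulate reader $a$ from its fixed initial state. In layer $\ell$, give each of its heads the $k$ best-ranked members of $S_\ell$ (all members, if there are fewer), with their states from $X_\ell$. The resulting output $\hat x_a$ is a function of $F_L$.

Call reader $a$ *covered* if, in the true execution, for every layer $\ell$ and head, at least $k$ of the first $N_\ell$ ranked positions lie in $S_\ell$. For a covered reader in $C_L$, the first $k$ survivors are exactly the $k$ best-ranked members of $S_\ell$. By induction on the layer, its true output is $\hat x_a$.

The sample $S_\ell$ is independent of the collection of all coins and all states before layer $\ell$. Conditional on these, the number of sampled positions among the first $N_\ell$ is binomial with mean $\lambda\ge8(k+\ln(10\cdot2^\ell H))$. By the Chernoff bound, it falls below $k$ with probability at most $e^{-\lambda/8}\le1/(10\cdot2^\ell H)$.

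Put $u=\varepsilon_Lm\ge m/\log m$. Summing over heads and layers, the expected number of uncovered readers in $C_L$ is at most $u/10$.

**Step 3: counting errors.** Apply subadditivity of entropy and Fano's inequality to each $x_a$ with $a\in C_L$, conditional on $F_L$. This gives
$$u\,h_L\le u+(\log m)\;\mathbb E\,\big|\{a\in C_L:\hat x_a\ne x_a\}\big| .$$
Let $Y$ be the number of readers in $C_L$ whose true output is wrong. By (6) and Step 2,
$$\mathbb EY\ge u\,(0.8-3/\log m).$$
On the other hand, $Y\le|C_L|\cdot\mathbf 1\{\text{failure}\}$, and $|C_L|$ has mean $u$ and variance at most $u$. Hence $\mathbb EY\le u\Pr[\text{failure}]+\sqrt u$. Since $m\ge2^{16}$,
$$\Pr[\text{failure}]\ge0.8-\frac3{\log m}-\sqrt{\frac{\log m}{m}}>\frac12 .\qquad∎$$

### D.2 The upper bound

All communication is by fetches (Appx. A). A reader is *waiting* until it has obtained its value. As in the algorithms of Sec. 1.3, waiting readers get more and more helpers. We assign the helpers with the point–line grid of Elekes (2002).

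**Scales.** For a power of two $P$, let $\phi(P)$ be the least power of two that is at least $(3\log P+1)^2$. Fix a constant $P^*$ such that all powers of two $P>P^*$ satisfy
$$\frac{P}{2\phi(P)^3}\ge\sqrt P+1,\qquad \frac P2(1-\bar p^3)^{P/2}\le2^{-\sqrt P-1}. \tag{7}$$
Start from the least power of two whose cube is at least $n$, and apply $\phi$ until the result is at most $P^*$. List these numbers as $P_0<\dots<P_J$, so that $P_{j-1}=\phi(P_j)$ and $P_J^3<8n$. Since $\phi(P)=O(\log^2P)$, we have $J\le\log^*n+O(1)$.

Pad the positions with dummy indices up to $P_J^3$. Split the indices into consecutive *level-$j$ blocks* of size $P_j^3$. These partitions are nested. A block is *bad* if it contains a waiting reader. We maintain the following invariant.

> After stage $j$, each level-$j$ block is bad with probability at most $2^{-\sqrt{P_j}}$, and these events are determined by disjoint sets of dropout bits.

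Stage $0$ consists of $O(1)$ direct attempts at the lookup. This suffices because $P_0\le P^*$.

**Stage $j\ge1$.** Let $P=P_j$. Identify each level-$j$ block with the grid $\{0,\dots,P-1\}\times\{0,\dots,P^2-1\}$. Give the block one *helper* for each line with integer slope in $[0,P)$ and integer intercept in $[-P^2,P^2)$. Each grid point lies on exactly $P$ of these lines, and two points share at most one.

There are $2P_J^3<16n$ helpers in total. We place them in $16$ slots per position, with one head for each slot. The stage has three layers.

1. Each helper fetches the index and key of a waiting reader on its line in its block.
2. Each helper that obtained a key fetches its value from the table.
3. Each waiting reader fetches, once for each slot, from the positions whose helper in that slot holds an answer addressed to it.

Each class is defined by $O(1)$ polynomial equations, as a fetch requires. Every answer that is delivered is correct.

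**Analysis.** For a block to start with more than $P/2$ waiting readers, at least $r=\lceil P/(2P_{j-1}^3)\rceil$ of its at most $P^3$ sub-blocks must be bad. By the invariant, the definition of $\phi$, and (7), this has probability at most
$$\big(P^3\,2^{-\sqrt{P_{j-1}}}\big)^r\le2^{-r}\le2^{-\sqrt P-1}.$$

Otherwise, each waiting reader lies on at least $P/2$ lines that contain no other waiting reader. The reader obtains its value if, for one such line, three links survive: helper to reader, helper to table, and reader to helper. Different lines use different dropout bits. By (7), the block remains bad with probability at most $2^{-\sqrt P-1}$. Adding the two cases gives the bound in the invariant.

A block's history depends only on the dropout bits of the heads used by its own readers and by the helpers of it and its sub-blocks. These sets are disjoint for different blocks, so the invariant holds.

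After stage $J$ there is one block, which is bad with probability at most $2^{-\sqrt{P_J}}\le2^{-n^{1/6}}$. The depth is $3J+O(1)$, and each position stores $O(1)$ integers. This proves Theorem 4(b). ∎

## E RASP and Path-Star Programs

**Proof of Corollary 5.** Prepend one auxiliary position. For a selector that compares the integers $\kappa_i$ and $\kappa'_j$, use the score $-2\beta(\kappa_i-\kappa'_j)^2$, where $\beta=C\ln n$ for a large constant $C$.

For an aggregation, give the auxiliary position the score $-\beta$ and the default value. The output approximates the mean of the selected values, or the default if nothing is selected.

For a selector width $w$, give the auxiliary position the score $0$ and the value $1$, and give all other positions the value $0$. The output approximates $1/(w+1)$.

In both cases the error is at most $\mathrm{poly}(n)e^{-\beta}$. The exact answer is a fraction with denominator at most $n+1$, so it can be recovered with an inverse-polynomial tolerance. The softmax denominators lie in $[e^{-\beta},n+1]$. Now apply Theorem 2 with $d=1$ and $K=O(\log n)$. ∎

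**Proof of Corollary 6.** Here $n=\Theta(M)$.

*Lower bounds.* Condition on the whole instance except the order of the $m=M-2$ labels strictly between $s$ and $t$. That is, fix where each edge of the underlying star is written, all other labels, and the set of these $m$ labels. Their order is then a uniform permutation, which slots $2,\dots,M-1$ must output. This is a copy problem with $A=O(1)$. For some value of the conditioning, the model succeeds with probability at least $1/2$. Proposition 1 and Theorem 4(a) give the lower bounds.

*Arm-wise program.* Represent each node $v\ne s$ by the position of `v` in its unique incoming edge `u v |`. The slots first look up $t$ in $Q$. They then look up the position $j$ that represents $t$. Finally, slot $a\ge2$ looks up the token at position $j-3(M-a)$, while slot $1$ looks up $s$ by its position in $Q$. This takes three lookups.

*Edge-wise program.* This is the doubling algorithm used by Frydenlund (2024) and Sanford et al. (2024). Three lookups give each node its parent and give every position $s$ and $t$. A leading node sets $(\mathrm{ptr},\mathrm{len})$ to (itself, $0$), and any other node sets it to (its parent, $1$). One lookup, with its two fields sent in parallel heads, performs the update
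$$\big(\mathrm{ptr}(v),\mathrm{len}(v)\big)\leftarrow\big(\mathrm{ptr}(\mathrm{ptr}(v)),\ \mathrm{len}(v)+\mathrm{len}(\mathrm{ptr}(v))\big). \tag{8}$$

After $\lceil\log M\rceil$ rounds, each node knows its leading node and its distance from it. Each node then looks up $\mathrm{ptr}(t)=l_t$. Nodes on the target arm take the key $\mathrm{len}+2$, and the other nodes take the key $M$ plus their position. Slot $a\ge2$ looks up the label with key $a$, and slot $1$ outputs $s$. The total is $\lceil\log M\rceil+5$ rounds of lookups.

In both programs, each table has at most $n/2$ positions, and keys and values are $O(n)$. We shift lengths by one when sending them. Implement each lookup with failure probability at most $n^{-2}$ and take a union bound. This gives the arm-wise column and both softmax rows.

*Edge-wise program with hard heads.* The five other lookups take $O(\log n)$ layers by Proposition 1. For the doubling phase, each node attempts (8) with one fetch per layer, and keeps its old pair on failure. This is asynchronous pointer jumping (cf. Cole and Zajicek, 1990), and we include the short analysis. Throughout, $\mathrm{len}(v)$ is the distance from $v$ to $\mathrm{ptr}(v)$.

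Fix a non-leading node $v$. Let $v=v_0,\dots,v_r$ be its current pointer chain to its leading node. In the next layer, each $v_i$ with $i\le r-2$ independently moves its pointer to $v_{i+2}$ with probability $\bar p$. Follow the new chain from $v$, revealing each outcome only when its node is reached. The first $\lfloor r/2\rfloor$ nodes reached have index at most $r-2$, and each success among them shortens the chain by one. So the new length $r'$ satisfies
$$\mathbb E[r'-1]\le r-1-\bar p\lfloor r/2\rfloor\le(1-\bar p/2)(r-1).$$

By Markov's inequality and a union bound, some node fails to point to its leading node after $\ell$ layers with probability at most $nM(1-\bar p/2)^\ell$. Thus $O(\log M)$ layers suffice under either form of dropout. ∎
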